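# From Non-Local Means to Universal Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lempel–Ziv algorithm compresses a source to its entropy rate without being told what the source is. We prove a counterpart for compressed sensing. We pair a spatially coupled Gaussian matrix with a variant of denoising-based approximate message passing whose denoiser is a binned form of non-local means. Neither uses a signal model. Fix any signal of length $n$ and bounded power, cut into patches of size $k$. With high probability, the algorithm reaches the error at the *global* minimum of the state evolution potential of the signal's own patch histogram, up to a tolerance $\varepsilon$ in sampling rate, noise variance and error. It takes $O(\varepsilon^{-8})$ iterations and requires $k\le1/\varepsilon$ and $n\ge\varepsilon^{-Ck}$. The last condition is necessary up to the value of $C$. Consequently, one scheme recovers every stationary ergodic process or random field of finite variance, with vanishing mean square error, from noiseless measurements at any rate above its lower information dimension rate. Below that rate, no measurements of bounded power give finite noise sensitivity. In Gaussian noise, at all but countably many sampling rates, the scheme asymptotically matches the posterior mean computed from the same measurements with full knowledge of the source law.

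## I. Introduction

### A. Compressed sensing

In compressed sensing (CS) we estimate $x\in\mathbb R^n$ from $m\approx\delta n$ measurements
$$y=\mathbf Ax+w,\qquad w\sim N(0,\nu I).$$
We scale the rows of $\mathbf A$ to have expected squared norm at most one.

Metzler, Maleki and Baraniuk [1] proposed running approximate message passing (AMP) [2] with a general denoiser, and called the result D-AMP. Their motivation was that the distribution of natural images is poorly understood, while denoisers such as non-local means (NLM) [3] find structure in the image at hand. Accordingly, their state evolution concerns one fixed signal. If $M(s)$ is the mean square error (MSE) of the denoiser on that signal at noise variance $1/s$, its fixed points solve
$$\nu+M(s)=\delta/s.\tag{1}$$

Started from zero, D-AMP stops at the worst solution of (1). For this reason it can be far from optimal, even with the minimax denoiser for a known class [1, Sec. III-G]. There are thus two obstacles to an optimal and generally applicable method. It must get past the bad fixed points, and it must find the structure of the signal from the measurements alone.

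### B. Main contributions

We overcome both obstacles for structure that is visible in patches. Cut $x$ into $n/k$ patches $x_i\in\mathbb R^k$. Let $U$ be a uniformly chosen patch, let $Z\sim N(0,I_k)$, and put
$$I_x(s)=\tfrac1k\,I(U;\sqrt sU+Z),\qquad M_x(s)=\tfrac1k\,\mathbb E\big\|U-\mathbb E[U\mid\sqrt sU+Z]\big\|^2 .$$
Thus $M_x$ is the MSE of the best patchwise denoiser for this signal. It is continuous and nonincreasing, it is at most $\min(\|x\|^2/n,\,1/s)$, and $M_x=2I_x'$ [4].

**Definition 1.** For an information curve $I$ and $\delta,\nu>0$, let $s_*$ be the smallest global minimizer of
$$F(s)=2I(s)+\nu s-\delta\log s .$$
The *Maxwell error* is $\theta(I;\delta,\nu)=\delta/s_*-\nu$.

The stationary points of $F$ are the solutions of (1). For i.i.d. signals and i.i.d. Gaussian matrices, the Maxwell error is the limiting error of the posterior mean, under the hypotheses of [5], [6].

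Section II defines a random matrix and a decoder, *coupled NLM-AMP*. Both depend only on $n,\delta,\varepsilon$ and the layout of the patches.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, $k\le1/\varepsilon$ and $\varepsilon\le\delta\le1/\varepsilon$, and let $n\ge\varepsilon^{-C_0k}$ be a multiple of $k$. The matrix has $m\le(1+\varepsilon)\delta n$ rows, and coupled NLM-AMP uses $O(\varepsilon^{-8}mn)$ real arithmetic operations. For each $x$ with $\|x\|^2\le n/\varepsilon$ and each $\nu\in[0,1/\varepsilon]$, its output satisfies*
$$\frac{\|\hat x-x\|^2}{n}\le(1+\varepsilon)\,\theta(I_x;\delta,\nu+\varepsilon)+\varepsilon(\nu+\varepsilon)\tag{2}$$
*with probability at least $1-\exp(-n^{1/5})$.*

The probability is over the matrix, the noise and the decoder's randomness. The signal is deterministic. For fixed $k$, the tolerance can be a negative power of $n$.

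Letting $k$ grow slowly gives a single scheme for sequences, and likewise for images. We show that:

1. It recovers each individual signal of finite power, with vanishing MSE, from noiseless measurements at any rate above that signal's patch dimension (Theorem 2).
2. For every stationary ergodic field of finite variance, it succeeds above the lower information dimension rate (Theorem 3). Below that rate, even adaptive measurements of bounded power have infinite noise sensitivity (Proposition 2).
3. For every such field and every $\nu>0$, it is asymptotically Bayes optimal for its matrix at all but countably many rates (Theorem 4).

### C. Related work

*1) Approximate message passing and spatial coupling.* Wu and Verdú [7] identified information dimension as the threshold for stable recovery of i.i.d. discrete–continuous mixtures. Spatial coupling entered CS through [8], [9]. Donoho, Javanmard and Montanari [10] proved that coupled AMP succeeds above the upper information dimension of the limiting single-coordinate distribution, which their decoder is given. That is the closest earlier theorem. Ours needs no distribution, exploits dependence between coordinates, and has polynomial finite-length bounds. Our band structure is that of [11], and Lemma 3 is a quantitative form of the argument in [12].

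State evolution for non-separable denoisers was established for a fixed number of iterations in [13], [14]. The finite-sample bounds of [15] allow fewer than $\log n$ iterations. We need a power of $n$ iterations, with a discontinuous denoiser learned from its own input. We use Gaussian conditioning [16] and borrow from Li and Wei [17] the idea of controlling all combinations of the revealed Gaussian vectors at once. To stop errors from accumulating, we recompute the Onsager correction at every iteration from a few reserved measurements.

*2) Universal compressed sensing.* The individual-signal viewpoint is that of Ziv and Lempel [18]. Minimum complexity pursuit [19] is universal but uncomputable. Jalali and Poor [20] gave an exhaustive-search decoder for $\psi^*$-mixing processes above their upper information dimension; see [21] for a converse in that setting. Exhaustive search can be made polynomial in $n$ by using very short blocks, but its cost remains exponential in a block length that grows as the tolerance shrinks. Theorem 1 involves no such search, and our corollaries need no mixing.

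Ma, Zhu and Baron [22] proposed placing a universal denoiser inside AMP and supported the proposal empirically. Competing with the best rule for an empirical distribution goes back to Robbins [23]. Our denoiser combines noise splitting, as in [24], with regression of one replicate on another, as in [25].

### D. Structure of the paper

Section II describes the scheme. Section III proves its guarantees and studies its optimality. Section IV analyzes the Onsager correction. Two longer proofs appear in the Appendix.

## II. Non-Local Means AMP on a Coupled Matrix

Set
$$\gamma=\frac{\varepsilon^2}{100},\quad b=\Big\lceil\frac{300}{\varepsilon^4}\Big\rceil,\quad J=\Big\lceil\frac{4b}\varepsilon\Big\rceil,\quad t_{\max}=\Big\lceil\frac{4J}{\varepsilon\gamma}\Big\rceil+2,\quad \mu=\frac J{bn},\quad\Lambda=\varepsilon^{-C_1}.$$
Here $C_1$ is a sufficiently large absolute constant, and $C_0$ is chosen after it.

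**The matrix.** Give each patch an independent uniform label in $\{1,\dots,J\}$. The decoder knows these labels. The patches labeled $c$ form column block $c$, and $x_{[c]}$ is the restriction of $x$ to that block.

There are $J+b-1$ row blocks, each with $m_0=\lfloor(1+\varepsilon/2)\delta n/J\rfloor$ rows. Row block $r$ has independent $N(0,\mu)$ entries in the column blocks $r-b<c\le r$, and zeros elsewhere. Hence
$$m\le(1+\varepsilon/4)(1+\varepsilon/2)\delta n\le(1+\varepsilon)\delta n.$$
The end blocks see little interference, so recovery starts there and spreads inward.

Within each row block the decoder reserves $t_{\max}$ *pilot groups* of $\ell=\lceil\sqrt n\rceil$ rows each. The other $m_1=m_0-t_{\max}\ell$ rows are the *main rows*. Put $\delta_1=m_1J/n$. Under the hypotheses of Theorem 1,
$$(1+\varepsilon/3)\delta\le\delta_1\le2/\varepsilon.\tag{3}$$
Let $\mathbf A_{rc}$ be the submatrix formed by the main rows of block $r$ and column block $c$.

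**The denoiser.** Partition $\mathbb R^k$ into a grid of cubes of side $\Lambda^{-18}$. Given two vectors $v',v''$ on one column block, call patches $i$ and $j$ *similar* if $v_i'$ and $v_j'$ lie in the same cube. Define $\mathrm{NLM}(v',v'')_i$ to be the average of $v_j''$ over all $j$ similar to $i$. One copy of the data decides which patches look alike, and the other is averaged.

**The iteration.** All QR factorizations are thin, with positive diagonal. Put $\alpha=\sqrt{\gamma/3}$ and $x^1=0$. For $t=1,\dots,t_{\max}$, draw fresh standard Gaussian vectors $\zeta^t\in\mathbb R^m$ and $h^t\in\mathbb R^n$, and perform these steps.

1. Compute $\rho^t=y-\mathbf Ax^t+\sqrt\varepsilon\,\zeta^t$.
2. In each row block $r$, let $\mathbf P_t$ be the Q factor of $[\rho^1,\dots,\rho^t]$ restricted to the main rows. Let $a$ be the last column of the R factor of $\ell^{-1/2}[\rho^1,\dots,\rho^t]$ restricted to pilot group $t$. Set
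$$z_r^t=\sqrt{m_1}\,\mathbf P_ta,\qquad\tau_r^t=\|a\|^2 .$$
3. In each column block $c$, set
$$s_c^t=\frac{\delta_1}b\sum_{r=c}^{c+b-1}\frac1{\tau_r^t},\qquad v_{[c]}^t=x_{[c]}^t+\frac1{s_c^t}\sum_{r=c}^{c+b-1}\frac{\mathbf A_{rc}^*z_r^t}{\tau_r^t}.$$
4. With $\sigma=(s_c^t)^{-1/2}$, set
$$x_{[c]}^{t+1}=\mathrm{NLM}\big(v_{[c]}^t+\alpha\sigma h_{[c]}^t,\ v_{[c]}^t-\alpha^{-1}\sigma h_{[c]}^t\big).$$

The output is $\hat x=x^{t_{\max}+1}$. As in ordinary AMP, $z^t$ is a linear combination of the present and past residuals. Here its coefficients are measured, so no divergence is needed. There are $O(\varepsilon^{-8})$ iterations, and each costs $O(mn)$ operations.

## III. Theoretical Analysis of Coupled NLM-AMP

### A. Notation

Norms are Euclidean unless indicated, $\mathbf A^*$ is the transpose, and logarithms are natural. The letter $C$ denotes absolute constants. Write $\bar\nu=\nu+\varepsilon$ and $\beta=1+\varepsilon/4$.

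The hypotheses of Theorem 1 are in force through Section III-D, in Section IV, and in Appendix A. By choosing $C_0$ large, we may assume that $\Lambda^{Ck}$ is smaller than each of the finitely many fixed positive powers of $n$ that occur.

### B. Denoiser properties

NLM matches the best patchwise denoiser, and it continues to do so when its inputs are slightly perturbed by an adversary.

**Lemma 1.** *Fix $c$ and $\sigma',\sigma''\in[1/\Lambda,\Lambda]$. Let $\xi',\xi''\sim N(0,I_n)$ be independent of each other and of the labels. With probability at least $1-e^{-\sqrt n}$, all $v',v''$ satisfying*
$$\|v'-(x+\sigma'\xi')_{[c]}\|\le n^{0.4},\qquad\|v''-(x+\sigma''\xi'')_{[c]}\|\le n^{0.4}$$
*also satisfy*
$$\frac Jn\|\mathrm{NLM}(v',v'')-x_{[c]}\|^2\le M_x(\sigma'^{-2})+\frac1\Lambda .$$

The proof is in Appendix A.

### C. State evolution

Define the error profile
$$u_c^t=\bar\nu+\frac Jn\|x_{[c]}-x_{[c]}^t\|^2\quad(1\le c\le J),$$
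and set $u_c^t=\bar\nu$ for all other integers $c$. For any positive sequence $u$, let
$$T_r(u)=\frac1b\sum_{c=r-b+1}^ru_c,\qquad\phi_c(u)=\frac{\beta\delta}b\sum_{r=c}^{c+b-1}\frac1{T_r(u)} .$$

The next lemma says that the effective noise always stays close to one low-dimensional Gaussian subspace. It is proved in Section IV.

**Lemma 2.** *On an enlarged probability space there are i.i.d. vectors $g_{r,j}\sim N(0,I_n)$, independent of the labels and of all $h^t$, such that the following holds with probability at least $1-\exp(-n^{1/4}/3)$. For all $t\le t_{\max}$ and all blocks $r,c$,*
$$\Big|\frac{\tau_r^t}{T_r(u^t)}-1\Big|\le\frac\gamma3,\qquad v_{[c]}^t=\Big(x+\sum_{r=c}^{c+b-1}\sum_{j\le t}\omega_{r,j}\,g_{r,j}\Big)_{[c]}+\Delta ,$$
*where $\|\omega\|^2=1/s_c^t$ and $\|\Delta\|\le n^{0.38}\max_rT_r(u^t)^{1/2}$.*

The coefficients $\omega$ depend on $c$, $t$ and the Gaussian vectors themselves. Since there are few of them, a union bound handles this dependence.

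**Proposition 1.** *With probability at least $1-\exp(-n^{1/5})$, for all $t\le t_{\max}$ and $1\le c\le J$,*
$$u_c^{t+1}\le(1+\gamma)\big[\bar\nu+M_x(\phi_c(u^t))\big].\tag{4}$$

*Proof.* For each $c,t$, choose a $1/n$-net of
$$\Omega=\{\omega\in\mathbb R^{bt}:\ \varepsilon^2/4\le\|\omega\|^2\le12/\varepsilon^3\}$$
with at most $n^{2bt}$ points. For a net point $\omega^\circ$, put $\sigma_\circ=\|\omega^\circ\|$ and $g=\sum\omega_{r,j}^\circ g_{r,j}$. The vectors $g+\alpha\sigma_\circ h^t$ and $g-\alpha^{-1}\sigma_\circ h^t$ are jointly Gaussian and uncorrelated, hence independent. Their coordinate variances are $\sigma'^2=(1+\alpha^2)\sigma_\circ^2$ and $\sigma''^2=(1+\alpha^{-2})\sigma_\circ^2$, so Lemma 1 applies.

Consider the event on which Lemma 1 holds at every net point, Lemma 2 holds, and all $g_{r,j}$ and $h^t$ have norm at most $2\sqrt n$. By a union bound, it has the required probability.

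On this event we argue by induction on $t$. We have $\varepsilon\le T_r(u^t)\le6/\varepsilon^2$. For $t=1$ this follows from $\mu\|x\|^2\le5/\varepsilon^2$. For later $t$ it follows from (4) at the previous step and $M_x\le1/\varepsilon$.

Consequently, the vector $\omega$ of Lemma 2 lies in $\Omega$, and $\|\Delta\|\le n^{0.39}$. Replacing $\omega$ by its nearest net point moves each input of NLM by at most $1$. Lemma 1 therefore gives
$$u_c^{t+1}\le\bar\nu+M_x(\sigma'^{-2})+1/\Lambda.$$
Finally, $1/\Lambda\le\gamma\bar\nu$, and the bound on $\tau_r^t$ together with (3) gives
$$\sigma'^{-2}\ge\frac{\delta_1}{(1+\gamma)b}\sum_{r=c}^{c+b-1}\frac1{T_r(u^t)}\ge\phi_c(u^t).\qquad\blacksquare$$

Inequality (4) relates the *actual* errors at consecutive iterations. No comparison with an ideal trajectory is made, so no Lipschitz constant gets raised to the power $t$.

### D. Analysis at finite length

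Let $s_*$ be the minimizer in Definition 1 for $(I_x;\delta,\bar\nu)$. Write $H(s)=\bar\nu+M_x(s)$, and put
$$T_*=H(s_*)=\delta/s_*=\bar\nu+\theta(I_x;\delta,\bar\nu).$$

**Lemma 3.** *If (4) holds for all $t\le t_{\max}$, then $\max_cu_c^{t_{\max}+1}\le(1+\varepsilon)T_*$.*

*Proof.* Put $u_-=\beta T_*$ and $u_+=2(\bar\nu+1/\varepsilon)$. Then $\bar\nu\le u_-\le u_+\le3\bar\nu/\varepsilon^2$. Define a map on sequences by
$$(\Gamma u)_c=\begin{cases}u_-,&c\le0,\\ \max\{u_-,\ (1+\gamma)H(\phi_{\min(c,J)}(u))\},&c\ge1.\end{cases}$$
This map preserves order, takes values in $[u_-,u_+]$, and sends nondecreasing sequences to nondecreasing sequences.

Let $\bar u^2$ equal $u_-$ for $c\le0$ and $u_+$ for $c\ge1$, and set $\bar u^{t+1}=\Gamma\bar u^t$. Then $\bar u^t$ is nonincreasing in $t$, and (4) gives $u^t\le\bar u^t$ for $2\le t\le t_{\max}+1$.

The sum $\sum_{c=1}^J\log\bar u_c^t$ can decrease by at most $J\log(3/\varepsilon^2)\le2J/\varepsilon$ in total. Since $\log(1+\gamma)\ge\gamma/2$, there is a $t\le t_{\max}$ at which $u:=\bar u^t$ satisfies $u\le(1+\gamma)\Gamma u$. It suffices to bound the largest entry $u_J$ of this sequence.

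Write $T_r=T_r(u)$, $\phi_c=\phi_c(u)$ and $\lambda=\log(u_J/u_-)$. The sequence $T_r$ rises from $u_-$ to $u_J$, and
$$T_{r+1}/T_r\le1+u_+/(b\bar\nu)\le1+\gamma.$$
The sequence $\phi_c$ falls from $s_*$ to $s_*e^{-\lambda}$. In particular $H(\phi_c)\ge T_*$, so for every integer $c$,
$$u_c\le(1+\gamma)^2\big[H(\phi_c)+(\beta-1)T_*\big].\tag{5}$$

We estimate one finite sum in two ways. Exchanging the order of summation gives
$$\sum_cu_c(\phi_c-\phi_{c+1})=\beta\delta\sum_r\Big(1-\frac{T_r}{T_{r+1}}\Big)\ge\frac{\beta\delta\lambda}{1+\gamma}.\tag{6}$$
On the other hand, $H$ is nonincreasing and $s_*$ is a global minimizer of $F$. Hence
$$\sum_cH(\phi_c)(\phi_c-\phi_{c+1})\le\int_{s_*e^{-\lambda}}^{s_*}H(s)\,ds\le\delta\lambda .\tag{7}$$
Combining (5)–(7) yields
$$\beta\lambda\le(1+\gamma)^3\big[\lambda+(\beta-1)(1-e^{-\lambda})\big].$$
Therefore $(\beta-1)(\lambda-1+e^{-\lambda})\le4\gamma\lambda$. Since $\lambda-1+e^{-\lambda}\ge\lambda\min(\lambda,1)/3$, we obtain $\lambda\le48\gamma/\varepsilon<\varepsilon/2$. Thus $u_J\le\beta e^{\varepsilon/2}T_*\le(1+\varepsilon)T_*$. $\blacksquare$

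*Proof of Theorem 1.* The average of $u_c^{t_{\max}+1}$ over $1\le c\le J$ equals $\bar\nu+\|\hat x-x\|^2/n$. Apply Proposition 1 and Lemma 3. $\blacksquare$

We will use a simple bound on the Maxwell error. Since $-\delta\log s_*\le F(s_*)\le F(s)$,
$$\nu+\theta(I;\delta,\nu)\le\frac\delta s\exp\Big(\frac{2I(s)+\nu s}\delta\Big)\qquad\text{for every }s>0.\tag{8}$$

**Example 1.** Zero–one signals are the example of suboptimality in [1], where D-AMP needs a number of measurements proportional to $n$. Take $k=1$, $\varepsilon=n^{-1/C_0}$, $\nu\le\varepsilon$ and $\delta=4\log2/\log(1/\varepsilon)$. Here $I_x\le\log2$. Applying (8) with $s=\delta/\bar\nu$ shows that $O(n/\log n)$ measurements give MSE $O(n^{-1/(2C_0)})$. The decoder is not told that the signal is binary.

**Remark 1.** The length condition is necessary up to the constant $C_0$. Suppose $n\le\varepsilon^{-k/8}$, $\delta=1/2$ and $\nu=0$. Every signal has $I_x\le(\log n)/k$, so (8) makes the right side of (2) at most $C\sqrt\varepsilon$. Now draw $x\sim N(0,I_n)$, which meets the power constraint with probability at least $1-\varepsilon$. Given at most $3n/4$ linear measurements, its posterior is standard Gaussian on an affine space of dimension at least $n/4$. Every decoder then has MSE above a positive absolute constant with probability at least $0.9$. For small $\varepsilon$, no scheme can meet the guarantee.

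### E. Analysis in the absence of measurement noise

Let $x$ now be an infinite array indexed by $\mathbb N^p$, with $p=1$ for sequences and $p=2$ for images. Let $x^{(L)}$ be its restriction to $\{1,\dots,L\}^p$. We let $L$ run through the powers of two and put $n=L^p$. The array has *finite power* if $\limsup_L\|x^{(L)}\|^2/n<\infty$.

The *universal scheme* at rate $\delta$ is coupled NLM-AMP with $\varepsilon=(\log n)^{-1/2}$. Its patches are cubes of side $K$, the largest power of two with $K^p\le1/\varepsilon$. Then $m/n\to\delta$. For any fixed $\delta>0$, $\nu\ge0$ and array of finite power, Theorem 1 applies for all large $L$. Its failure probabilities are summable, so (2) holds eventually almost surely. Write
$$\mathrm{err}(x;\delta,\nu)=\limsup_{L\to\infty}\frac{\|\hat x-x^{(L)}\|^2}n.$$

**Definition 2.** Let $I_{j,L}$ and $M_{j,L}$ be the per-coordinate information and MSE curves of the empirical distribution of all sliding cubic windows of side $j$ in $x^{(L)}$. The *patch dimension* of $x$ is
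$$d(x)=\liminf_{s\to\infty}\frac{2\iota_x(s)}{\log s},\qquad\text{where }\ \iota_x(s)=\inf_j\limsup_{L\to\infty}I_{j,L}(s).$$

**Lemma 4.** *For $j\le K$, the curve for patches of side $K$ satisfies $M_{x^{(L)}}(s)\le M_{j,L}(s)+2pj/(Ks)$.*

*Proof.* For each of the $j^p$ offsets, tile a patch by the windows of side $j$ that have this offset and fit inside it. Apply the posterior mean for the window distribution to each tile. Leave the other coordinates as observed; they form a fraction at most $2pj/K$ and have MSE $1/s$.

Each offset gives a patchwise denoiser, so its MSE is at least $M_{x^{(L)}}(s)$. Each sliding window is used by at most one offset. Averaging over the offsets proves the bound. $\blacksquare$

**Theorem 2.** *For each array $x$ of finite power, each $\delta>0$ and each $\nu\ge0$, almost surely*
$$\mathrm{err}(x;\delta,\nu)\le\inf_{s>0}\frac\delta s\exp\Big(\frac{2\iota_x(s)+\nu s}\delta\Big).$$
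*If $\delta>d(x)$, the right side is zero at $\nu=0$ and tends to zero as $\nu\to0$.*

*Proof.* The curves $M_{x^{(L)}}$ are uniformly bounded, and $K\to\infty$. Integrating Lemma 4 therefore gives $\limsup_LI_{x^{(L)}}(s)\le\iota_x(s)$. Substitute (8) into (2). If $\delta>d(x)$, then $2\iota_x(s)-\delta\log s$ is unbounded below, which proves the last assertion. $\blacksquare$

**Example 2.** NLM-AMP was observed in [1] to work well on piecewise constant signals. Suppose a sequence has power less than $B$ and its jumps have upper density $\eta$. Put $\eta_j=\eta+2/j$. Conditioning on the jump pattern of a window and applying the Gaussian capacity bound gives, for large $L$,
$$2I_{j,L}(s)\le2\log2+\eta_j\log(1+sB/\eta_j).$$
Hence $d(x)\le\eta$. Any rate above one measurement per jump suffices, whatever the locations and heights of the jumps.

### F. Noise sensitivity

Let $X$ be a stationary ergodic field on $\mathbb Z^p$ with $\mathbb EX_0^2<\infty$. Let $I_j$ and $M_j$ be the per-coordinate curves of the law of $X^{(j)}$. Mutual information across a memoryless channel is subadditive, so $I_L\le I_j+(pj/L)I_1$. Hence $I_j$ converges to $I_\infty=\inf_jI_j$. Put
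$$d_X=\liminf_{s\to\infty}\frac{2I_\infty(s)}{\log s},\qquad\theta_X(\delta,\nu)=\theta(I_\infty;\delta,\nu).$$

The quantity $d_X$ is the lower information dimension rate [26]. Indeed, with $Q=\lfloor\sqrt sX\rfloor$ and $V=\sqrt sX+Z$, both the entropy of $Q$ given $V$ and $I(X;V\mid Q)$ are at most $C$ per coordinate. So $I_\infty(s)$ is within $C$ of the entropy rate of $Q$.

**Theorem 3.** *For every such field and every $\delta,\nu>0$, almost surely*
$$\mathrm{err}(X;\delta,\nu)\le\theta_X(\delta,\nu).$$
*If $\delta>d_X$, then $\mathrm{err}(X;\delta,0)=0$ almost surely, and*
$$\liminf_{\nu\to0}\frac{\theta_X(\delta,\nu)}\nu\le\frac{d_X}{\delta-d_X}.\tag{9}$$

*Proof.* Consider the posterior mean for the law of $X^{(j)}$. Its risk at a fixed window is an integrable function of that window. The ergodic theorem gives $\limsup_LM_{j,L}(s)\le M_j(s)$ almost surely, first for all $j$ and rational $s$, and then for all $s$ by monotonicity and continuity. In particular $d(X)\le d_X$ almost surely, and Theorem 2 gives the noiseless assertion.

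Lemma 4, the reverse Fatou lemma and the limit $j\to\infty$ also give
$$\limsup_L\big[I_{X^{(L)}}(s_2)-I_{X^{(L)}}(s_1)\big]\le I_\infty(s_2)-I_\infty(s_1)\qquad(s_1<s_2).\tag{10}$$
Let $F,s_*$ correspond to $(I_\infty;\delta,\nu)$, and let $F_L,s_L$ correspond to $(I_{X^{(L)}};\delta,\nu+\varepsilon)$. By (1), the $s_L$ stay away from zero. Suppose a subsequence converges to some $s'<s_*$. The information curves are uniformly Lipschitz, so along that subsequence (10) gives
$$0\le\limsup\,[F_L(s_*)-F_L(s_L)]\le F(s_*)-F(s')<0.$$
This is impossible. Hence $\liminf s_L\ge s_*$, and (2) proves the first assertion.

For (9), take $d_X<\delta'<\delta$. The function $2I_\infty(s)-\delta'\log s$ is unbounded below, so its minimizers $s_i$ on $(0,i]$ tend to infinity. Set $\nu_i=(\delta-\delta')/s_i$. At this noise level the remaining part of $F$ is $\nu_is-(\delta-\delta')\log s$, which strictly decreases on $(0,s_i]$. Thus $s_*\ge s_i$, and
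$$\theta_X(\delta,\nu_i)\le\nu_i\,\delta'/(\delta-\delta').$$
Let $\delta'\downarrow d_X$. $\blacksquare$

In our normalization, the noise sensitivity bound of [1] is $\kappa/(\delta-\kappa)$, where $\kappa$ is the worst-case level of a denoiser supplied by the user. Along a sequence of vanishing noise levels, (9) replaces $\kappa$ by the dimension of the unknown source.

### G. Optimality of coupled NLM-AMP

*1) Optimality over all measurements.* The threshold $d_X$ in (9) cannot be lowered, even by a scheme designed for the source.

**Proposition 2.** *Take $m$ measurements $\langle a_i,X^{(L)}\rangle+w_i$ with independent $N(0,\nu)$ noise. The vectors $a_i$ may be random and may depend on earlier measurements. Suppose $m^{-1}\sum_i\mathbb E\langle a_i,X^{(L)}\rangle^2\le B$. Then the MSE $\theta$ of every decoder satisfies*
$$\log(1+\theta/\nu)\ge2I_\infty(1/\nu)-\frac mn\log(1+B/\nu).$$
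*In particular, if $m/n\le\delta<d_X$ and $B$ is fixed, then $\theta/\nu\to\infty$ as $\nu\to0$, uniformly in $L$.*

*Proof.* Let $\mathcal D$ consist of the measurement vectors and their outcomes. Let $V=\nu^{-1/2}X^{(L)}+Z$, with independent noise $Z$. Then
$$nI_\infty(1/\nu)\le I(X^{(L)};V)\le I(X^{(L)};\mathcal D)+I(X^{(L)};V\mid\mathcal D).$$
By the chain rule and the Gaussian maximum entropy bound, the first term on the right is at most $\frac m2\log(1+B/\nu)$. Applying the maximum entropy bound to $V-\nu^{-1/2}\hat x$ bounds the second by $\frac n2\log(1+\theta/\nu)$. $\blacksquare$

Our matrices satisfy this power constraint with $B=\mathbb EX_0^2$.

*2) Optimality over all decoders.* For our matrices, neither knowledge of the source nor unlimited computation improves on Theorem 3, outside a countable set of rates.

**Theorem 4.** *Let $X$ be stationary and ergodic with finite variance, and let $\nu>0$. For all but countably many $\delta>0$, the matrices of the universal scheme satisfy*
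$$\lim_{L\to\infty}\frac1n\,\mathbb E\big\|X^{(L)}-\mathbb E[X^{(L)}\mid\mathbf A,y]\big\|^2=\theta_X(\delta,\nu).$$

The proof is in Appendix B.

## IV. Analysis of the Onsager Correction

We now prove Lemma 2. Fix a row block $r$, and let $\mathcal W$ be the set of coordinates that it measures. Define
$$e^t=\big(\sqrt\mu\,(x-x^t)_{\mathcal W},\ \sqrt\nu,\ \sqrt\varepsilon\,\mathbf 1_t\big)\in\mathbb R^{\mathcal W}\times\mathbb R\times\mathbb R^{t_{\max}},$$
where $\mathbf 1_t$ is the $t$th coordinate vector. Then $\|e^t\|^2=T_r(u^t)$, and the last components make $e^1,\dots,e^t$ linearly independent. Factor $[e^1,\dots,e^t]=\mathbf Q_t\mathbf R_t$, and let $a^\circ$ be the last column of $\mathbf R_t$. Thus $e^t=\mathbf Q_ta^\circ$.

Multiply the nonzero part of the row block by $\mu^{-1/2}$, and append the corresponding entries of $w/\sqrt\nu,\zeta^1,\dots,\zeta^{t_{\max}}$ as columns. If $\nu=0$, use an independent Gaussian column in place of $w/\sqrt\nu$. The result is a standard Gaussian matrix. Denote its main rows by $\mathbf G$ and its $t$th pilot group by $\mathbf G_t$. On these rows, $\rho^j$ equals $\mathbf Ge^j$ and $\mathbf G_te^j$, respectively.

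### A. The pilot rows

The iterates $x^1,\dots,x^t$ do not use pilot group $t$, so $\mathbf G_t\mathbf Q_t$ is a standard Gaussian matrix. Let $\mathbf B$ be the R factor of $\ell^{-1/2}\mathbf G_t\mathbf Q_t$. Gram–Schmidt orthogonalization shows that $\sqrt\ell\,\mathbf B_{jj}\sim\chi_{\ell-j+1}$ and $\sqrt\ell\,\mathbf B_{ij}\sim N(0,1)$ for $i<j$. The R factor computed in step 2 is $\mathbf B\mathbf R_t$. Hence
$$a=\mathbf Ba^\circ.\tag{11}$$

### B. The main rows

Let $\mathbf q_j$ and $\mathbf p_j$ be the columns of $\mathbf Q_t$ and $\mathbf P_t$. They do not depend on $t\ge j$, and $\mathbf P_t$ is also the Q factor of $\mathbf G\mathbf Q_t$.

Condition on the labels, all $h^t$, and all pilot matrices. In every row block in parallel, reveal
$$\mathbf G\mathbf q_1,\quad\mathbf G^*\mathbf p_1,\quad\mathbf G\mathbf q_2,\quad\mathbf G^*\mathbf p_2,\quad\dots$$
Each query vector is determined by what has already been revealed. By induction, before step $j$ the part of $\mathbf G$ mapping the orthogonal complement of $\mathbf q_1,\dots,\mathbf q_{j-1}$ to that of $\mathbf p_1,\dots,\mathbf p_{j-1}$ is conditionally standard Gaussian, independently across row blocks.

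The component of $\mathbf G\mathbf q_j$ orthogonal to the earlier $\mathbf p_i$ is therefore $\chi^{(j)}\mathbf p_j$, with $\chi^{(j)}\sim\chi_{m_1-j+1}$. Next, $\mathbf G^*\mathbf p_j$ is orthogonal to $\mathbf q_i$ for $i<j$, because $\mathbf G\mathbf q_i$ lies in the span of $\mathbf p_1,\dots,\mathbf p_i$. Its component along $\mathbf q_j$ is $\chi^{(j)}$, and its remaining component is fresh Gaussian noise.

Complete that remaining component with independent Gaussians along $\mathbf q_1,\dots,\mathbf q_j$. This gives a standard Gaussian vector $\tilde g_j$, independent of the past, with
$$\mathbf G^*\mathbf p_j=\sqrt{m_1}\,\mathbf q_j+\tilde g_j+f_j,\qquad f_j=(\chi^{(j)}-\sqrt{m_1})\mathbf q_j-\mathbf Q_j\mathbf Q_j^*\tilde g_j.\tag{12}$$
Here $\|\mathbf Q_j^*\tilde g_j\|\sim\chi_j$. Let $g_{r,j}$ agree with $\tilde g_j$ on $\mathcal W$, and fill its other signal coordinates with independent Gaussians. These vectors have the joint law claimed in Lemma 2.

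### C. Combining the estimates

A $\chi_D$ variable is within $1+n^{1/8}$ of $\sqrt D$, and a standard normal variable is at most $n^{1/8}$ in absolute value, each with failure probability at most $2\exp(-n^{1/4}/2)$. Only $\varepsilon^{-C}$ such variables occur. With the probability stated in Lemma 2, we therefore have, in all blocks and iterations,
$$\|\mathbf B-I\|_{\rm op}\le Ct_{\max}n^{-1/8},\qquad\|f_j\|\le Cn^{1/8}.$$
By (11), the first bound gives the assertion about $\tau_r^t$.

Since $\mu m_1=\delta_1/b$, equation (12) gives
$$x_{[c]}^t+\frac b{\delta_1}\mathbf A_{rc}^*z_r^t=\Big(x+\sqrt{\frac b{\delta_1}}\sum_ja_jg_{r,j}\Big)_{[c]}+\frac1{\sqrt\mu}\Big(\mathbf Q_t(a-a^\circ)+\frac{\sum_ja_jf_j}{\sqrt{m_1}}\Big)_{[c]}.$$
The last term has norm at most $\varepsilon^{-C}n^{3/8}\|a^\circ\|\le n^{0.38}T_r(u^t)^{1/2}$.

The vector $v_{[c]}^t$ is the convex combination of these expressions with weights $\delta_1/(b\tau_r^ts_c^t)$. Its Gaussian coefficients have squared norm
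$$\sum_{r=c}^{c+b-1}\Big(\frac{\delta_1}{b\tau_r^ts_c^t}\Big)^2\frac{b\tau_r^t}{\delta_1}=\frac1{s_c^t}.$$
This proves Lemma 2. $\blacksquare$

## V. Conclusions

With a coupled Gaussian matrix, averaging similar patches inside message passing reaches the limit of stable CS for every stationary ergodic source of finite variance. No signal model or training data is needed. The underlying guarantee holds for individual signals, and for a fixed patch size its cost is polynomial in the inverse tolerance.

The results have limits. They require freedom to design the matrix, and they hold for each fixed signal rather than for all signals simultaneously. Recovery is measured in normalized MSE. The exponents are far from practical, and we report no simulations. Whether the usual divergence-based correction and the usual NLM weights give the same guarantees remains open.

## Appendix

### A. Proof of Lemma 1

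Put $V=x+\sigma'\xi'$.

*Step 1: a good rule that is constant on cubes.* Let
$$\psi(v)=\mathbb E[U\mid U+\sigma'Z=v]-v=-\sigma'\,\mathbb E[Z\mid U+\sigma'Z=v].$$
Each coordinate of $\psi(U+\sigma'Z)$ has fourth moment at most $3\Lambda^4$. Clip the coordinates of $\psi$ to $[-\Lambda^3,\Lambda^3]$, obtaining $\tilde\psi$. By the orthogonality principle, the rule $v+\tilde\psi(v)$ has MSE at most $M_x(\sigma'^{-2})+3\Lambda^{-2}$.

Let $f(v)$ be the average of this rule over the cube containing $v$. Then $\|f(v)-v\|_\infty\le2\Lambda^3$.

Let $\tilde V_i$ be uniform on the cube containing $V_i$. In one dimension, averaging a density $q$ over intervals of length $\Lambda^{-18}$ changes it by at most $\Lambda^{-18}\int|q'|$ in $L^1$. Both $V_i$ and $\tilde V_i$ have independent coordinates, so their densities differ by at most $k\Lambda^{-18}/\sigma'\le\Lambda^{-16}$ in $L^1$.

Under either density, the loss $\|v+\tilde\psi(v)-x_i\|^2/k$ has second moment at most $C\Lambda^{12}$. By Cauchy–Schwarz, its two expectations differ by at most $C\Lambda^{-2}$. Jensen's inequality now gives
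$$\frac1n\sum_i\mathbb E\|f(V_i)-x_i\|^2\le M_x(\sigma'^{-2})+C\Lambda^{-2}.\tag{13}$$

*Step 2: four likely events.* Call a set of patches *small* if it has at most $n^{0.96}$ elements. There are at most $(n+1)^{n^{0.96}}$ small sets. We use the bound $\mathbb P(\chi_D^2\ge z)\le e^{-z/8}$ for $z\ge3D$. Each of the following events fails with probability at most $\exp(-n^{0.9})$.

(a) We have
$$\frac Jn\sum_{i\text{ in block }c}\|f(V_i)-x_i\|^2\le M_x(\sigma'^{-2})+C\Lambda^{-2}.$$
Indeed, the variables $J\,\mathbf 1\{i\text{ has label }c\}\|f(V_i)-x_i\|^2$ are independent, with subexponential norms at most $C\Lambda^8$. Apply (13) and Bernstein's inequality.

(b) At most $n^{0.96}/2$ patches $V_i$ lie within $n^{-0.05}$ of the boundary of their cube. Each does so with probability at most $2kn^{-0.05}(\Lambda^{18}+\Lambda)$, so Hoeffding's inequality applies.

(c) We have $\|\xi'\|^2\le3n$, and $\|\xi_S'\|^2\le n^{0.97}$ for every small set $S$. This follows from the chi-square bound and a union bound.

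(d) Let $\mathcal V_0$ be the space of vectors on block $c$ whose $i$th patch depends only on the cube containing $V_i$. Let $\mathcal E_S$ be the space of vectors supported on $S$. For every small set $S$ in the block, the projection of $\xi_{[c]}''$ onto $\mathcal V_0+\mathcal E_S$ has squared norm at most $\Lambda^{-8}n$.

To verify (d), note that $\|\xi'\|^2\le3n$ implies $\|V\|^2\le8\Lambda^2n$. Then at most $8\Lambda^{-10}n$ patches lie outside $[-\Lambda^6,\Lambda^6]^k$. This box meets at most $(2\Lambda^{24}+2)^k\le\sqrt n$ cubes; here we use $n\ge\varepsilon^{-C_0k}$. Hence
$$\dim(\mathcal V_0+\mathcal E_S)\le k\big(8\Lambda^{-10}n+\sqrt n+n^{0.96}\big)\le9\Lambda^{-9}n.$$
These spaces are independent of $\xi''$, so the chi-square and union bounds apply again.

*Step 3: perturbed inputs.* Assume (a)–(d), and take any $v',v''$ as in the lemma. Let $S$ be the set of patches for which $v_i'$ and $V_i$ lie in different cubes. At most $n^{0.9}$ patches move by more than $n^{-0.05}$, so (b) shows that $S$ is small. By (c),
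$$\sum_{i\in S}\|f(v_i')-x_i\|^2\le3\big(4\Lambda^6kn^{0.96}+n^{0.8}+\Lambda^2n^{0.97}\big)\le n^{0.98}.\tag{14}$$

Let $\Pi$ be the orthogonal projection onto the vectors whose $i$th patch depends only on the cube containing $v_i'$. Then $\mathrm{NLM}(v',v'')=\Pi v''$, and
$$\|\Pi v''-x_{[c]}\|^2=\|\Pi x_{[c]}-x_{[c]}\|^2+\|\Pi(v''-x_{[c]})\|^2 .$$
The range of $\Pi$ contains $(f(v_i'))_i$, so (a) and (14) bound the first term. That range is contained in $\mathcal V_0+\mathcal E_S$, so (d) bounds the second term by $2\Lambda^{-6}n+2n^{0.8}$.

Multiplying by $J/n\le\Lambda/n$, we obtain a total of at most $M_x(\sigma'^{-2})+C\Lambda^{-2}$. This proves the lemma when $C_1$ is large. $\blacksquare$

### B. Proof of Theorem 4

We use an area argument of the kind found in [5], [6]. Fix $\nu$, abbreviate $\theta_X(\delta,\nu)$ to $\theta_X(\delta)$, and regard the labels as part of $\mathbf A$.

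Let $E_L(\delta)$ be the MSE of the posterior mean. Increasing $\delta$ only adds rows, so $E_L$ is nonincreasing. It is bounded by $\mathbb EX_0^2$. Project the output of the universal scheme onto the ball of squared radius $n(1+\mathbb EX_0^2)$. Theorem 3 and the uniform integrability of $\|X^{(L)}\|^2/n$ then give
$$\limsup_LE_L(\delta)\le\theta_X(\delta).\tag{15}$$

*Step 1: an upper bound on information.* Add one row to each row block. If we predict the new noiseless measurements using the current posterior mean, their expected squared prediction errors sum to $\mu bnE_L=JE_L$. By the maximum entropy bound and Jensen's inequality, the information gained is at most $\frac12(J+b-1)\log(1+E_L/\nu)$. Summing these increments up to a rate $\bar\delta$ gives
$$\frac2nI(X^{(L)};y\mid\mathbf A)\le(1+\varepsilon)\int_0^{\bar\delta}\log\Big(1+\frac{E_L(\delta)}\nu\Big)d\delta.\tag{16}$$

*Step 2: a lower bound at a large fixed rate $\bar\delta$.* Given the labels, $\mathbb E\,\mathbf A^*\mathbf A=\delta_LI$, where $\delta_L=Jm_0/n\to\bar\delta$. Group the column blocks into consecutive runs of $b$. Then $\mathbf A^*\mathbf A-\delta_LI$ is block tridiagonal. Its norm is at most three times the largest norm of a principal submatrix on two adjacent runs. With probability tending to one, all these submatrices have dimension at most $3/\mu$.

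For a fixed unit vector $v$, the quantity $\|\mathbf Av\|^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most $\mu$ and sum to $\delta_L$. By Bernstein's inequality, it deviates from $\delta_L$ by more than $C\sqrt{\bar\delta}$ with probability at most $2e^{-10/\mu}$. Take a $1/4$-net, of size at most $9^{3/\mu}$, for each pair of adjacent runs. A union bound shows that
$$\mathbf A^*\mathbf A\succeq\big(\bar\delta-C\sqrt{\bar\delta}\big)I$$
with probability tending to one.

On this event, $y$ can be degraded to a white Gaussian observation with $s=(\bar\delta-C\sqrt{\bar\delta})/\nu$. Since $I_L\ge I_\infty$ and $2I_\infty'(s)\le1/s$, for large $\bar\delta$ we obtain
$$\liminf_L\frac2nI(X^{(L)};y\mid\mathbf A)\ge2I_\infty(\bar\delta/\nu)-C\bar\delta^{-1/2}.\tag{17}$$

*Step 3: comparison of areas.* The function $\delta\mapsto\min_sF(s)$ is concave, and $-\log s$ is a supergradient for every minimizer $s$. Outside a countable set of rates, the minimizer is therefore unique and $\theta_X$ is continuous.

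Put $\Psi(\delta)=\min_sF(s)+\delta\log(\delta/\nu)-\delta$. Then $\Psi'=\log(1+\theta_X/\nu)$ almost everywhere. Moreover $0\le\Psi(\delta)\le2I_\infty(\delta/\nu)$: the lower bound uses $I_\infty\ge0$, and the upper bound uses $s=\delta/\nu$. Thus
$$\int_0^{\bar\delta}\log\Big(1+\frac{\theta_X(\delta)}\nu\Big)d\delta\le2I_\infty(\bar\delta/\nu).\tag{18}$$

By Helly's theorem, every subsequence of $E_L$ has a further subsequence converging pointwise to a nonincreasing function $E$. Equations (16)–(18) give
$$\int_0^{\bar\delta}\log\frac{\nu+\theta_X(\delta)}{\nu+E(\delta)}\,d\delta\le C\bar\delta^{-1/2}.$$
The integrand is nonnegative by (15). Letting $\bar\delta\to\infty$ shows that $E=\theta_X$ almost everywhere. Since $E$ is monotone, equality holds at every continuity point of $\theta_X$. $\blacksquare$

## References

[1] C. A. Metzler, A. Maleki and R. G. Baraniuk, "From denoising to compressed sensing," arXiv:1406.4175.

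[2] D. L. Donoho, A. Maleki and A. Montanari, "Message passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, 2009.

[3] A. Buades, B. Coll and J.-M. Morel, "A review of image denoising algorithms, with a new one," *Multiscale Model. Simul.*, 2005.

[4] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[5] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524.

[6] J. Barbier, N. Macris, M. Dia and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, 2020.

[7] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[8] S. Kudekar and H. D. Pfister, "The effect of spatial coupling on compressive sensing," *Proc. Allerton Conf.*, 2010.

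[9] F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, 2012.

[10] D. L. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," arXiv:1112.0708.

[11] C. Rush, K. Hsieh and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," *IEEE Trans. Inf. Theory*, 2021.

[12] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

[13] R. Berthier, A. Montanari and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, 2020.

[14] M. Lovig, T. Wang and Z. Fan, "On universality of non-separable approximate message passing algorithms," arXiv:2506.23010.

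[15] C. Rush and R. Venkataramanan, "Finite sample analysis of approximate message passing algorithms," *IEEE Trans. Inf. Theory*, 2018.

[16] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[17] G. Li and Y. Wei, "A non-asymptotic framework for approximate message passing in spiked models," arXiv:2208.03313.

[18] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inf. Theory*, 1978.

[19] S. Jalali, A. Maleki and R. G. Baraniuk, "Minimum complexity pursuit for universal compressed sensing," *IEEE Trans. Inf. Theory*, 2014.

[20] S. Jalali and H. V. Poor, "Universal compressed sensing for almost lossless recovery," *IEEE Trans. Inf. Theory*, 2017.

[21] Y. Gutman and A. Śpiewak, "Optimal compressed sensing for mixing stochastic processes," preprint, 2025.

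[22] Y. Ma, J. Zhu and D. Baron, "Compressed sensing via universal denoising and approximate message passing," arXiv:1407.1944.

[23] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," *Proc. Second Berkeley Symp.*, 1951.

[24] T. Pang, H. Zheng, Y. Quan and H. Ji, "Recorrupted-to-Recorrupted: Unsupervised deep learning for image denoising," *Proc. CVPR*, 2021.

[25] N. Ignatiadis, S. Saha, D. L. Sun and O. Muralidharan, "Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data," *J. Amer. Statist. Assoc.*, 2023.

[26] B. C. Geiger and T. Koch, "On the information dimension of stochastic processes," *IEEE Trans. Inf. Theory*, 2019.
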